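# Fully minimized Petz Rényi mutual information: A chain rule and a dimension-free entanglement bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly minimized Petz Rényi mutual information of order $1/2$ measures the largest overlap of a state with product states. We prove an operator chain rule for this overlap, for any number of finite-dimensional systems, and derive a new inequality for the von Neumann mutual information. For every finite-dimensional state on $AA'BB'$,
$$I(AA':BB')-I(A':B')\ \ge\ E_R^\infty(A:B),$$
where $E_R^\infty$ is the regularized relative entropy of entanglement. The left-hand side is also at least half the squared trace-norm distance of the state on $AB$ from the separable states. Both bounds extend to the multipartite total correlation. It follows that the conditional entanglement of mutual information is faithful in trace norm, with a constant that does not depend on the dimension. We evaluate this measure exactly on the antisymmetric states, and conclude that it differs from the squashed entanglement and is not monogamous.

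## 1. Introduction

### 1.1 Motivation and background

The mutual information is the smallest relative entropy between a state and a product state. Replacing the relative entropy by a Rényi divergence gives the doubly minimized Rényi mutual information. This paper uses the Petz version of order $1/2$ to learn something new about the ordinary mutual information.

*Classical mutual information.* For random variables, the chain rule gives
$$I(XX':YY')-I(X':Y')\ \ge\ I(X:Y|X'Y'). \tag{1.1}$$
If discarding $X$ and $Y$ destroys little correlation, then the law of $XY$ is therefore close to a mixture of product laws. The proof conditions on $X'Y'$. Conditioning also shows that the classical doubly minimized Rényi mutual information is additive at every order [3], although its definition is not always a convex optimization problem.

*Quantum mutual information.* One cannot condition on the value of a quantum system. Burri [1] proved additivity of the doubly minimized Petz Rényi mutual information (PRMI) for $\alpha\in[1/2,2]$ by a different route, based on convexity and a fixed-point property. At order $1/2$, the convexity comes from the joint concavity of $(\sigma,\tau)\mapsto\sqrt\sigma\otimes\sqrt\tau$, which is special to two tensor factors. An operational interpretation was given in [2].

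The quantum version of the left-hand side of (1.1) is
$$\Delta=I(AA':BB')-I(A':B'). \tag{1.2}$$
It is non-negative by data processing. Half its infimum over the extensions of $\rho_{AB}$ is the conditional entanglement of mutual information $E_I$ of Yang, Horodecki and Wang [4]. This entanglement measure is additive, strongly superadditive and asymptotically continuous. It is at least the squashed entanglement $E_{\rm sq}$ [5].

Mixtures of product states are the separable states, so (1.1) suggests that a small $\Delta$ should force $\rho_{AB}$ to be nearly separable. Such statements are known when closeness is tested by one-way LOCC or separable measurements [6–9], or with constants that depend on the dimension [10]. For $E_{\rm sq}$ these limitations are unavoidable. The antisymmetric state of two $d$-dimensional systems is far from all separable states, yet its squashed entanglement is $O(1/d)$ [11]. We show that $\Delta$ has no such limitation.

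### 1.2 Overview of results

All systems are finite-dimensional.

*Chain rule.* For $M\ge0$ on $A=A_1\cdots A_m$, let $\gamma(M)$ be the maximum of $\operatorname{tr}[M\sqrt\sigma]$ over product states $\sigma$. Theorem 1 states that
$$\operatorname{tr}_A\Big[M_A\bigotimes_{i=1}^m\sqrt{\omega_{A_iF_i}}\Big]\ \le\ \gamma(M)\bigotimes_{i=1}^m\sqrt{\omega_{F_i}} .$$
This is an operator inequality on $F_1\cdots F_m$, so it can be evaluated on vectors that are entangled across the parties. It serves as a substitute for conditioning.

*Entanglement bound.* We apply the chain rule with one extra party that holds a purification. The result is Theorem 2: the correlation lost by discarding local subsystems is at least the entanglement of the discarded systems. Entanglement is quantified here by $E_R^\infty$ or by the relative entropy under unrestricted measurements.

*Consequences.* Theorem 3 contains the following statements.

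- $E_I\ge\frac12E_R^\infty$, and $E_I(\rho)\ge\frac14\min_{\sigma\text{ separable}}\|\rho-\sigma\|_1^2$.
- On the antisymmetric state, $E_I=\frac12\log\frac{2d}{d-1}$.
- The ratio $E_I/E_{\rm sq}$ is unbounded, and $E_I$ is not monogamous.
- The values of $E_R^\infty$ on any number of disjoint pairs add up to at most the mutual information between the two sides.

To our knowledge, it was open whether $E_I=E_{\rm sq}$, whether $E_I$ is monogamous, and whether it is faithful in trace norm uniformly in the dimension.

*Related work.* The closest work is [12], which establishes multiplicativity under conjugate pairing for optimization over separable states. It suggested that a statement like Theorem 1 should hold. Theorem 1 implies that $\gamma$ is multiplicative. For rank-one operators this is a conjugate-pairing statement of that type, and we do not claim it as new. We prove the operator inequality directly, without using [12]. The norm used in the proof is that of Pisier's operator Hilbert space, and Lemma 1 is due to him [13]. The passage from order $1/2$ to von Neumann entropies uses the multivariate Golden–Thompson inequality [14], much as it is used in [14] for recoverability bounds. The tension between dimension-free faithfulness and monogamy was identified in [15].

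*Outline.* Section 2 fixes notation and states the results we quote. Section 3 presents the theorems. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1 Notation

Logarithms are natural, and $\|\cdot\|_p$ is the Schatten $p$-norm. Identity factors are omitted. We fix $m$ parties and write $A=A_1\cdots A_m$ and $F=F_1\cdots F_m$, where party $i$ holds $A_i$ and $F_i$. The product states $\sigma_1\otimes\cdots\otimes\sigma_m$ on $A$ form the set $\mathrm{Prod}$, and their convex hull is $\mathrm{Sep}$.

### 2.2 Entropies and divergences

We write $H$ for the von Neumann entropy and $D$ for the relative entropy. The *total correlation* is
$$I(A)_\rho=\sum_iH(A_i)_\rho-H(A)_\rho=D\Big(\rho\,\Big\|\bigotimes_i\rho_{A_i}\Big).$$
For $m=2$ this is the mutual information. The quantity $I(AF)$ refers to the partition into the parties $A_iF_i$.

The *measured relative entropy* $D_M$ is the supremum of the classical relative entropy over all measurements. It satisfies [16]
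$$D_M(\rho\|\sigma)=\sup_{Y>0}\big(\operatorname{tr}[\rho\log Y]+1-\operatorname{tr}[\sigma Y]\big). \tag{2.1}$$

The multivariate Golden–Thompson inequality [14] states that, for self-adjoint $H_1,\dots,H_r$,
$$\log\Big\|\exp\sum_kH_k\Big\|_2\le\int_{\mathbb R}\beta_0(t)\log\Big\|\prod_k e^{(1+\mathrm it)H_k}\Big\|_2\,dt . \tag{2.2}$$
Here $\beta_0(t)=\frac\pi2(\cosh\pi t+1)^{-1}$ is a probability density.

We also use the Powers–Størmer inequality [17], $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ for $X,Y\ge0$.

### 2.3 Entanglement measures

Define
$$E_M(\rho)=\min_{\sigma\in\mathrm{Sep}}D_M(\rho\|\sigma),\qquad
E_R^\infty(\rho)=\lim_{n\to\infty}\frac1n\min_{\sigma\in\mathrm{Sep}}D(\rho^{\otimes n}\|\sigma).$$
In the second formula, party $i$ holds all $n$ copies of $A_i$. Both functions are convex; see [18] for $E_R^\infty$. For $m=2$,
$$E_I(\rho)=\tfrac12\inf\big\{I(AF)_\omega-I(F)_\omega:\ \omega_A=\rho\big\},$$
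where the infimum includes all finite-dimensional $F_1,F_2$. The entanglement of formation is denoted by $E_F$.

### 2.4 Fully minimized Petz Rényi mutual information

For $M\ge0$ on $A$, let
$$\gamma(M)=\max_{\sigma\in\mathrm{Prod}}\operatorname{tr}[M\sqrt\sigma].$$
The minimum of the Petz divergence $D_{1/2}(\rho\|\sigma)$ over $\sigma\in\mathrm{Prod}$ equals $-2\log\gamma(\sqrt\rho)$. For $m=2$, this is the doubly minimized PRMI $I^{\downarrow\downarrow}_{1/2}$ of [1].

## 3. Main results

### 3.1 Chain rule

**Theorem 1 (Chain rule).** *Let $M\ge0$ act on $A$. For each $i$, let $\omega_{A_iF_i}\ge0$ have marginal $\omega_{F_i}$. Then*
$$\operatorname{tr}_A\Big[M_A\bigotimes_i\sqrt{\omega_{A_iF_i}}\Big]\le\gamma(M)\bigotimes_i\sqrt{\omega_{F_i}}. \tag{3.1}$$

*Proof.* See Appendix A. ∎

*Remark 1 (Relation to additivity).* Taking the $F_i$ one-dimensional shows that the constant $\gamma(M)$ is optimal. Taking the trace of (3.1) against $M'_F\ge0$ gives $\gamma(M\otimes M')\le\gamma(M)\gamma(M')$, and the reverse inequality is immediate. For $m=2$ this recovers the case $\alpha=1/2$ of [1, Theorem 2(d)]. The application below requires at least three parties.

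### 3.2 Entanglement bound for the mutual information

**Theorem 2 (Entanglement bound).** *Let $\omega$ be a state on $AF$. Put $\rho=\omega_A$ and $\Delta=I(AF)_\omega-I(F)_\omega$. Then the following hold.*

(a) *Variational bound: For every $X>0$ on $A$,*
$$\Delta\ \ge\ 2\operatorname{tr}[\rho\log X]-\log\max_{\sigma\in\mathrm{Prod}}\operatorname{tr}\big[X\sqrt\sigma X\sqrt\sigma\big]. \tag{3.2}$$

(b) *Single-copy bound:*
$$\Delta\ \ge\ E_M(\rho)\ \ge\ \tfrac12\min_{\sigma\in\mathrm{Sep}}\|\rho-\sigma\|_1^2 .$$

(c) *Regularized bound:* $\ \Delta\ge E_R^\infty(\rho)$.

*Proof.* See Appendix B. ∎

*Remark 2 (Data processing).* Let $\mathcal N=\bigotimes_i\mathcal N_i$ be a product of local channels, and let $\mathcal N^c$ be the product of their complementary channels. Applying (c) to the Stinespring dilation gives, for every state $\tau$,
$$I(\tau)-I(\mathcal N(\tau))\ \ge\ E_R^\infty(\mathcal N^c(\tau)).$$
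Local operations thus lose at least as much correlation as the entanglement they leak to their environments.

### 3.3 Conditional entanglement of mutual information

Let $\alpha_d$ be the normalized projection onto the antisymmetric subspace of $\mathbb C^d\otimes\mathbb C^d$, where $d\ge2$.

**Theorem 3 (Consequences).** *Let $m=2$. Then the following hold.*

(a) *Dimension-free faithfulness: For every state $\rho$,*
$$E_I(\rho)\ge\tfrac12E_R^\infty(\rho),\qquad E_I(\rho)\ge\tfrac14\min_{\sigma\in\mathrm{Sep}}\|\rho-\sigma\|_1^2 .$$

(b) *Antisymmetric states:* $\ E_I(\alpha_d)=\frac12\log\frac{2d}{d-1}$.

(c) *Separation from squashed entanglement: For even $d\ge4$, we have $E_I(\alpha_d)>E_{\rm sq}(\alpha_d)$. The ratio tends to infinity as $d\to\infty$ through even values.*

(d) *Failure of monogamy: The inequality $E_I(A:BC)\ge E_I(A:B)+E_I(A:C)$ is false in general.*

(e) *Many pairs: Let $\omega$ be any state on $A_1^{(1)}A_2^{(1)}\cdots A_1^{(n)}A_2^{(n)}$, and let $\omega^{(t)}$ be its marginal on the $t$-th pair. For both $E=E_M$ and $E=E_R^\infty$,*
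$$\sum_{t=1}^nE(\omega^{(t)})\le\min\{I(\omega),\,2E_F(\omega)\},$$
*where the right-hand side refers to the cut between the two parties.*

*Proof.* See Appendix C. ∎

*Remark 3 (Preparing correlated copies).* Suppose every pair in (e) is at trace-norm distance at least $\varepsilon$ from $\mathrm{Sep}$. Then $E_F(\omega)\ge n\varepsilon^2/4$, whatever the dimensions and however the pairs are correlated with each other.

*Remark 4 (Sharpness and limitations).* By the proof of Theorem 3(b), the bound (3.2) is tight for $\alpha_d$ with trivial $F$. The coefficient of $E_R^\infty$ in Theorem 2(c) cannot be raised above $2$, because $I=2E_R^\infty$ for pure bipartite states. We have not determined the best coefficient. We also do not know whether the unregularized relative entropy of entanglement is a lower bound on $\Delta$. The full analogue of (1.1) would be the equality of $2E_I$ with the convex roof of the mutual information over mixed-state decompositions. We leave this open.

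## Appendix A. Proof of Theorem 1

The idea is to take a nearly optimal choice of the auxiliary systems and apply it many times in succession. The resulting local processes forget their initial conditions, which allows a comparison with a single product state. All estimates must be uniform in the auxiliary dimensions.

### A.1 Lemmas for Theorem 1

A *tuple* is a finite family $v=(v_a)$ of operators from a space $E$ to a space $F$. Define
$$\Xi_v(Z)=\sum_av_aZv_a^\dagger,\qquad \Xi_v^\dagger(Y)=\sum_av_a^\dagger Yv_a,\qquad \|v\|^2=\|\Xi_v\|_{2\to2}.$$
For states $\rho$ on $F$ and $\tau$ on $E$, put
$$\langle v,v'\rangle_{\rho,\tau}=\sum_a\operatorname{tr}\big[\sqrt\rho\,v'_a\sqrt\tau\,v_a^\dagger\big].$$
By the Perron–Frobenius theorem for positive maps [19], the largest eigenvalue of $\Xi_v^\dagger\Xi_v$ has a positive semidefinite eigenvector. Hence
$$\|v\|^2=\max_{\rho,\tau}\langle v,v\rangle_{\rho,\tau}. \tag{A.1}$$
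In particular, $\|\cdot\|$ is a norm and $\|v_a\|_\infty\le\|v\|$. The norm is unchanged when all $v_a$ are replaced by their adjoints, and it does not increase under compression to subspaces.

For a matrix $O$, define $(Ov)_b=\sum_aO_{ab}v_a$. Then $\|Ov\|\le\|O\|_\infty\|v\|$.

A positive map $\Phi$ with $\Phi(Y)\le Y$ for some $Y>0$ has spectral radius at most one. This gives the test
$$Y>0\ \text{ and }\ \Xi_v\Xi_v^\dagger(Y)\le Y\quad\Longrightarrow\quad\|v\|\le1. \tag{A.2}$$
Call a tuple *symmetric* if $E=F$ and taking adjoints permutes its members. For such a tuple $\Xi_v^\dagger=\Xi_v$, so $\Xi_v(Y)\le Y$ suffices in (A.2).

**Lemma 1 (Factorization [13]).** *If $y=(y_{ab})$ satisfies $\|y\|<1$, then $y_{ab}=v_av'_b$ for tuples with $\|v\|,\|v'\|<1$.*

*Proof.* By rescaling, it suffices to obtain $\|v\|,\|v'\|\le1$. We may assume $y\ne0$. A Neumann series gives $Y,Z>0$ with $Y=1+\Xi_y(Z)$ and $Z=1+\Xi_y^\dagger(Y)$.

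Take a singular value decomposition of the block matrix with entries $Y^{1/2}y_{ab}Z^{1/2}$. This gives
$$Y^{1/2}y_{ab}Z^{1/2}=L_a\Lambda R_b^\dagger,\qquad \Lambda>0,\qquad \sum_aL_a^\dagger L_a=\sum_bR_b^\dagger R_b=1 .$$
Put $v_a=Y^{-1/2}L_a\Lambda^{1/2}$ and $v'_b=\Lambda^{1/2}R_b^\dagger Z^{-1/2}$. Then $\Xi_v^\dagger(Y)=\Lambda$ and $\Xi_v(\Lambda)=\Xi_y(Z)\le Y$, so $\|v\|\le1$ by (A.2). The same argument applies to the adjoint of $v'$. ∎

Now take one tuple $v_i:E_i\to F_i$ for each party, indexed by an orthonormal basis of $A_i$. For a multi-index $a=(a_1,\dots,a_m)$, write $V_a=\bigotimes_iv_{i,a_i}$. For a matrix $T=(T_{ac})$ from an auxiliary space $C$ to $A$, define
$$N_T(v)=\sum_{a,c}T_{ac}\,V_a\otimes\langle c|\ :\ E\otimes C\to F,\qquad \nu(T)=\sup_{\|v_i\|\le1}\|N_T(v)\|_\infty .$$
The supremum includes all finite dimensions of $E_i$ and $F_i$. It is finite and defines a norm on the matrices $T$. It does not depend on the choice of local bases.

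Put $M=TT^\dagger$ and $J=\nu(T)^2$. Suppose each party has a tuple $y_i$ indexed by words $(a_1,b_1,\dots,a_k,b_k)$ in the basis of $A_i$. Let $M^{\otimes k}(y)$ be the contraction of $\bigotimes_iy_i$ with the coefficients of $M^{\otimes k}$. Repeated use of Lemma 1 writes this operator as a product of $k$ factors of the form $N_T(v)N_T(v')^\dagger$. Therefore
$$\|M^{\otimes k}(y)\|_\infty\le J^k\prod_i\|y_i\| . \tag{A.3}$$

**Lemma 2 (Weighted bound).** *Let the $y_i$ be symmetric. Suppose $Z_i>0$ and $\Xi_{y_i}(Z_i)\le Z_i'$, and put*
$$B_i=Z_i^{-1/2}\big(Z_i^{1/2}Z_i'Z_i^{1/2}\big)^{1/2}Z_i^{-1/2}.$$
*Then for every vector $\xi$, which may include a further tensor factor,*
$$|\langle\xi|M^{\otimes k}(y)|\xi\rangle|\le J^k\,\langle\xi|\textstyle\bigotimes_iB_i|\xi\rangle .$$

*Proof.* By continuity, assume $Z_i'>0$. We have $B_iZ_iB_i=Z_i'$. Thus the symmetric tuple $B_i^{-1/2}y_iB_i^{-1/2}$ passes the test (A.2) with $Y=B_i^{1/2}Z_iB_i^{1/2}$. Apply (A.3) to these tuples. ∎

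### A.2 The main estimate

**Proposition 1.** *For every $T$, we have $\nu(T)^2\le\gamma(TT^\dagger)$.*

*Proof.* Both sides are continuous in $T$, and a norm on a finite-dimensional space is differentiable on a dense set. So we may assume that $\nu$ is differentiable at $T\neq0$.

There is then a unique linear functional $f_0$ in the dual unit ball with $f_0(T)=\sqrt J$. By compactness, functionals $f$ in that ball satisfy
$$f(T)\to\sqrt J\quad\Longrightarrow\quad f\to f_0 . \tag{A.4}$$

*Step 1: Optimizers in bounded dimension.* Let $\lambda=\lambda_n$ be the maximum of $\|N_T(v)\|_\infty^2$ over tuples with $\|v_i\|\le1$ and $\dim E_i,\dim F_i\le n$. Then $\lambda_n\to J$. Choose a maximizer, write $N=N_T(v)$, and choose unit vectors with
$$Ne=\sqrt\lambda\,w,\qquad N^\dagger w=\sqrt\lambda\,e .$$
Let $w_i$ and $e_i$ be their marginals on $F_i$ and $E_i$. Compressing $v_i$ to the supports of these marginals preserves $\langle w|N|e\rangle$, and hence optimality. We may therefore assume $w_i,e_i>0$.

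Fix a party $i$. Let $\ell(v')$ be the value of $\langle w|N_T|e\rangle$ when $v_i$ is replaced by $v'$. By optimality, $|\ell(v')|\le\sqrt\lambda\,\|v'\|$. Consider
$$\Phi(v';\rho,\tau)=1+\langle v',v'\rangle_{\rho,\tau}-2\lambda^{-1/2}\operatorname{Re}\ell(v').$$
This function is convex in $v'$. It is jointly concave in $(\rho,\tau)$ by Lieb's concavity theorem at exponent $1/2$, in the form of [1, Lemma 1]. By (A.1), its maximum over $(\rho,\tau)$ is non-negative for every $v'$. Sion's theorem [20] gives a single pair $(\rho,\tau)$ with $\Phi(v';\rho,\tau)\ge0$ for all $v'$.

At $v'=v_i$ we have $\Phi\le0$, so $v_i$ minimizes $\Phi(\cdot\,;\rho,\tau)$. It follows that
$$\langle v_i,v_i\rangle_{\rho,\tau}=1,\qquad \ell(v')=\sqrt\lambda\,\langle v_i,v'\rangle_{\rho,\tau}.$$
Since $\|v_i\|\le1$, the first identity forces $\Xi_{v_i}(\sqrt\tau)=\sqrt\rho$ and $\Xi_{v_i}^\dagger(\sqrt\rho)=\sqrt\tau$. In the second identity, take $v'_a=Kv_{i,a}$ and then $v'_a=v_{i,a}K$, with $K$ arbitrary. This gives $\rho=w_i$ and $\tau=e_i$. Hence
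$$\Xi_{v_i}(\sqrt{e_i})=\sqrt{w_i},\qquad\Xi_{v_i}^\dagger(\sqrt{w_i})=\sqrt{e_i}. \tag{A.5}$$

The functionals $T'\mapsto\langle w|N_{T'}(v)|e\rangle$ converge to $f_0$ by (A.4). For $O$ acting on $A_i$, their value at $OT$ is $\sqrt\lambda\,\langle v_i,Ov_i\rangle_{w_i,e_i}$. The map $O\mapsto\langle v_i,Ov_i\rangle_{w_i,e_i}$ is positive and unital. Its limit therefore defines a state $\sigma_i$ on $A_i$, with
$$f_0(OT)=\sqrt J\,\operatorname{tr}[O\sigma_i]. \tag{A.6}$$
Choose the local bases so that each $\sigma_i$ is diagonal, with entries $\sigma_{i,a}$.

In the remaining steps, $k$ is a positive integer. We write $o(1)$ for a quantity that vanishes when first $n\to\infty$ and then $k\to\infty$. Put
$$P=NN^\dagger/\lambda,\qquad\Psi_i=\Xi_{v_i}\Xi_{v_i}^\dagger .$$
These are positive semidefinite contractions, on $F$ and on the Hilbert–Schmidt operators on $F_i$ respectively. They fix $w$ and $\sqrt{w_i}$ respectively.

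Let $x_i$ be the symmetric tuple of words
$$x_{i,\mathbf a}=v_{i,a_1}v_{i,b_1}^\dagger\cdots v_{i,a_k}v_{i,b_k}^\dagger .$$
Then $\Xi_{x_i}=\Psi_i^k$ and $M^{\otimes k}(x)=\lambda^kP^k$.

*Step 2: Global decay of correlations.* Let $O$ be self-adjoint on $A_i$, with $\|O\|_\infty\le1$ and $\operatorname{tr}[O\sigma_i]=0$. Write $N_O=N_{OT}(v)$; this is $N$ with $v_i$ replaced by $Ov_i$. We claim that
$$W:=\lambda^{-1}\langle e|N_O^\dagger P^kN_O|e\rangle=o(1). \tag{A.7}$$

Put $\chi=J^{-1/2}P^kN_Oe$, so that $\|\chi\|\le1$. For complex $t$ with $|t|=1/2$, set
$$w'=w+t\chi,\qquad e'=\lambda^{-1/2}N^\dagger w'.$$
Then $\frac12\le\|w'\|\le\frac32$ and $\|e'\|\le\|w'\|$. So the functional
$$f_t(T')=\langle w'|N_{T'}(v)|e'\rangle/\|w'\|^2$$
belongs to the dual unit ball. We have $(1-P)w=0$ and $P^{2k}(1-P)\le1/(2k+1)$, which give
$$f_t(T)=\sqrt\lambda\,\frac{\langle w'|P|w'\rangle}{\|w'\|^2}\ge\sqrt\lambda\Big(1-\frac1{2k+1}\Big).$$
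By (A.4) and (A.6), $\langle w'|N_O|e'\rangle=o(1)$ uniformly in $t$. In this expression the coefficient of $\bar t$ is $\langle\chi|N_O|e\rangle=\lambda W/\sqrt J$. Multiplying by $t$ and averaging over its phase proves (A.7).

*Step 3: Local decay of correlations.* Keep $O$ as in Step 2, and drop the party index on $v$, $x$ and $\Psi$. Put
$$\eta_{ab}=v_a\sqrt{e_i}\,v_b^\dagger,\qquad\eta_O=\sum_{a,b}O_{ab}\eta_{ab},\qquad c=\operatorname{tr}[\eta_O\Psi^k(\eta_O)].$$
Define a tuple indexed by words of length $2(k+2)$:
$$y^O_{ab,\mathbf a,a'b'}=v_a(Ov)_b^\dagger\,x_{\mathbf a}\,(Ov)_{a'}v_{b'}^\dagger .$$
Let $y^1$ be the same tuple with $O$ replaced by the identity. For $\delta>0$, the tuple $y=y^1-\delta y^O$ is symmetric. By (A.5),
$$\langle y^1,y^1\rangle_{w_i,w_i}=1,\qquad\langle y^1,y^O\rangle_{w_i,w_i}=c,\qquad\langle y^O,y^O\rangle_{w_i,w_i}\le1 .$$

Give $y$ to party $i$, and give every other party its tuple $y^1$. The expectation of the resulting operator $M^{\otimes(k+2)}(\cdot)$ in $w$ is $\lambda^{k+2}(1-\delta W)$.

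Apply Lemma 2 with $Z_j=\sqrt{w_j}$. For $j\ne i$ take $Z'_j=Z_j$, so that $B_j=1$. For party $i$ take $Z'_i=\Xi_y(Z_i)$. By Cauchy–Schwarz,
$$\langle w|B_i|w\rangle=\operatorname{tr}\big[Z_i(Z_i^{1/2}Z_i'Z_i^{1/2})^{1/2}\big]\le\operatorname{tr}[Z_iZ_i']^{1/2}=\langle y,y\rangle_{w_i,w_i}^{1/2}.$$
We obtain
$$(1-\delta W)^2\le(J/\lambda)^{2k+4}\,(1-2\delta c+\delta^2).$$
By (A.7), this gives $2\delta c\le\delta^2+o(1)$ for every fixed $\delta>0$. Hence $c=o(1)$.

Since $0\le\Psi\le1$, we have $\|\Psi^k(\eta_O)\|_2^2\le c$. Every matrix is a linear combination of the identity and matrices $O$ of the kind just considered. The identity corresponds to $\eta_1=\sqrt{w_i}$, which $\Psi$ fixes. Therefore, for every party,
$$\big\|\Psi^k(\eta_{ab})-\delta_{ab}\,\sigma_{i,a}\sqrt{w_i}\big\|_2=o(1). \tag{A.8}$$

*Step 4: Comparison with a product state.* Fix $\varepsilon>0$. Put $s_{i,a}=\sigma_{i,a}+\varepsilon$, and $s_a=\prod_is_{i,a_i}$ for multi-indices. Write $e=\sum_ce_{(c)}\otimes|c\rangle$. By Cauchy–Schwarz and $|w\rangle\langle w|\le P^k$,
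$$\lambda=\Big|\sum_{a,c}T_{ac}\langle w|V_a|e_{(c)}\rangle\Big|^2\le\operatorname{tr}\Big[M\bigotimes_i\sqrt{\sigma_i+\varepsilon}\Big]\cdot Q, \tag{A.9}$$
where
$$Q=\sum_as_a^{-1/2}\langle e|V_a^\dagger P^kV_a|e\rangle .$$
It remains to show that $Q\le1+o(1)$.

We have $Q=\lambda^{-k}\langle e|M^{\otimes k}(y)|e\rangle$ for the symmetric tuples
$$y_{i,\mathbf a}=\sum_as_{i,a}^{-1/2}\,v_{i,a}^\dagger\,x_{i,\mathbf a}\,v_{i,a}.$$
Take $Z_i=\sqrt{e_i}$. Then
$$\Xi_{y_i}(Z_i)=\sum_{a,b}(s_{i,a}s_{i,b})^{-1/2}\,v_{i,a}^\dagger\Psi_i^k(\eta_{ab})v_{i,b}
=\sum_a\frac{\sigma_{i,a}}{s_{i,a}}\,v_{i,a}^\dagger\sqrt{w_i}\,v_{i,a}+R_i .$$
By (A.8) and $\|v_{i,a}\|_\infty\le1$, the self-adjoint remainder satisfies $\|R_i\|_2=o(1)$. By (A.5), the last sum lies between $0$ and $Z_i$. We may thus apply Lemma 2 with $Z_i'=Z_i+R_i$, which gives
$$Q\le(J/\lambda)^k\,\langle e|\textstyle\bigotimes_iB_i|e\rangle . \tag{A.10}$$

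We need two estimates on $B_i$. The first is a uniform bound. Let $\kappa=\max_i\sum_as_{i,a}^{-1}$, which does not depend on $n$ or $k$. The operator Cauchy–Schwarz inequality and (A.5) give
$$R_i\le\Xi_{y_i}(Z_i)\le\kappa\,\Xi_{v_i}^\dagger\Psi_i^k\Xi_{v_i}(Z_i)=\kappa Z_i .$$
Thus $Z_i'\le(1+\kappa)Z_i$. Operator monotonicity of the square root yields $0\le B_i\le\sqrt{1+\kappa}$.

The second says that $B_i$ is close to the identity in a weighted norm. Note that $\|Z_i^{1/2}\|_4=1$. The Hölder and Powers–Størmer inequalities give
$$\|Z_i(B_i-1)Z_i\|_1\le\big\|(Z_i^{1/2}Z_i'Z_i^{1/2})^{1/2}-Z_i\big\|_2\le\|Z_i^{1/2}R_iZ_i^{1/2}\|_1^{1/2}\le\|R_i\|_2^{1/2}.$$

The marginal of $e$ on $E_i$ is $Z_i^2$. So for any operator $K$ on the other factors, the Schmidt decomposition of $e$ shows that
$$|\langle e|(B_i-1)\otimes K|e\rangle|\le\|K\|_\infty\,\|Z_i(B_i-1)Z_i\|_1 .$$
Replacing the $B_i$ by identities one at a time, we find
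$$\langle e|\textstyle\bigotimes_iB_i|e\rangle\le1+(1+\kappa)^{(m-1)/2}\sum_i\|R_i\|_2^{1/2}=1+o(1).$$

By (A.10), $Q\le1+o(1)$. In (A.9), let $n\to\infty$, then $k\to\infty$, and finally $\varepsilon\to0$. This gives
$$J\le\operatorname{tr}\Big[M\bigotimes_i\sqrt{\sigma_i}\Big]\le\gamma(M).\qquad∎$$

### A.3 Proof of Theorem 1

Restrict each $F_i$ to the support of $\omega_{F_i}$. Define operators from $E_i=A_iF_i$ to $F_i$ by
$$v_{i,a}=\omega_{F_i}^{-1/4}\,\langle a|\,\omega_{A_iF_i}^{1/4}.$$
Then $\Xi_{v_i}^\dagger(\sqrt{\omega_{F_i}})=\sqrt{\omega_{A_iF_i}}$ and $\Xi_{v_i}(\sqrt{\omega_{A_iF_i}})=\sqrt{\omega_{F_i}}$. Hence $\|v_i\|\le1$ by (A.2).

Choose $T$ with $TT^\dagger=M^{\mathsf T}$. Then
$$N_T(v)N_T(v)^\dagger=\Big(\bigotimes_i\omega_{F_i}^{-1/4}\Big)\operatorname{tr}_A\Big[M\bigotimes_i\sqrt{\omega_{A_iF_i}}\Big]\Big(\bigotimes_i\omega_{F_i}^{-1/4}\Big).$$
By Proposition 1, this operator has norm at most $\gamma(M^{\mathsf T})=\gamma(M)$. This proves (3.1). ∎

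## Appendix B. Proof of Theorem 2

*Proof of (a).* By continuity, assume $\omega>0$. Put
$$\pi=\bigotimes_i\omega_{A_iF_i},\qquad\pi_F=\bigotimes_i\omega_{F_i},\qquad g=\max_{\sigma\in\mathrm{Prod}}\operatorname{tr}[X\sqrt\sigma X\sqrt\sigma]^{1/2}.$$

Introduce one extra party, which holds copies $\bar A$ of $A$ and $\bar F$ of $F$. For an operator $L$ on $A$, write $|L\rangle\!\rangle=\sum_aL|a\rangle\otimes|a\rangle\in A\bar A$. If $LL^\dagger=X$, then for these $m+1$ parties
$$\gamma\big(|L\rangle\!\rangle\langle\!\langle L|\big)=\max_{\sigma\in\mathrm{Prod}}\ \max_\mu\operatorname{tr}[L^\dagger\sqrt\sigma L\sqrt\mu]=\max_{\sigma\in\mathrm{Prod}}\|L^\dagger\sqrt\sigma L\|_2=g ,$$
where $\mu$ ranges over all states.

Apply Theorem 1 to $M=|L\rangle\!\rangle\langle\!\langle L|$. Assign $\omega_{A_iF_i}$ to party $i$ and $\omega^{\mathsf T}$ to the extra party. For an operator $K$ on $F$, take the expectation of (3.1) in the vector $|K\rangle\!\rangle$. The result is
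$$\big\|\pi^{1/4}(L\otimes K)\,\omega^{1/4}\big\|_2^2\le g\,\big\|\pi_F^{1/4}K\,\omega_F^{1/4}\big\|_2^2 . \tag{B.1}$$

For $z=1+\mathrm it$ with $t$ real, choose $L=X^{z/2}$ and $K=\pi_F^{-z/4}\omega_F^{z/4}$. The norm on the right-hand side of (B.1) then equals one. By unitary invariance of the norm,
$$\big\|\pi^{z/4}X^{z/2}\pi_F^{-z/4}\omega_F^{z/4}\omega^{z/4}\big\|_2^2\le g\qquad\text{for all }t .$$
Inequality (2.2) now gives $\operatorname{tr}e^G\le g$, where
$$G=\log X+\tfrac12\big(\log\pi-\log\pi_F+\log\omega_F+\log\omega\big).$$
By the Gibbs variational principle,
$$\log g\ge\operatorname{tr}[\omega(G-\log\omega)]=\operatorname{tr}[\rho\log X]-\tfrac12\big(D(\omega\|\pi)-D(\omega_F\|\pi_F)\big).$$
The difference of relative entropies is $\Delta$, so this is (3.2). ∎

*Proof of (b).* For $Y>0$, let $h(Y)=\max_{\sigma\in\mathrm{Sep}}\operatorname{tr}[Y\sigma]$. By Cauchy–Schwarz, $\operatorname{tr}[X\sqrt\sigma X\sqrt\sigma]\le\operatorname{tr}[X^2\sigma]$. Taking $X=\sqrt Y$ in (a) therefore gives
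$$\Delta\ge\operatorname{tr}[\rho\log Y]-\log h(Y)\ge\operatorname{tr}[\rho\log Y]+1-h(Y).$$
The function in (2.1) is concave in $Y$ and affine in $\sigma$, and $\mathrm{Sep}$ is compact and convex. By Sion's theorem, the supremum of the last expression over $Y$ equals $E_M(\rho)$.

The second inequality in (b) is Pinsker's inequality, applied to a measurement that attains the trace distance. ∎

*Proof of (c).* Applying (b) to $\omega^{\otimes n}$ gives $n\Delta\ge E_M(\rho^{\otimes n})$. We remove the measurement by the standard pinching argument; compare [21].

By convexity, the minimum defining $E_M(\rho^{\otimes n})$ is attained at a permutation invariant separable state $\sigma_n$. The algebra of permutation invariant operators has dimension at most $(n+1)^{d^2}$, where $d=\dim A$. This also bounds the number of distinct eigenvalues of $\sigma_n$.

Let $\mathcal P$ be the pinching map of $\sigma_n$. The pinching inequality and operator monotonicity of the logarithm give
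$$D(\rho^{\otimes n}\|\sigma_n)\le D(\mathcal P(\rho^{\otimes n})\|\sigma_n)+d^2\log(n+1)\le D_M(\rho^{\otimes n}\|\sigma_n)+d^2\log(n+1).$$
The right-hand side is at most $n\Delta+d^2\log(n+1)$. Divide by $n$ and let $n\to\infty$. ∎

## Appendix C. Proof of Theorem 3

*Proof of (a).* Take the infimum over extensions in Theorem 2(b) and (c). ∎

*Proof of (b).* The trivial extension gives
$$2E_I(\alpha_d)\le I(\alpha_d)=\log\frac{2d}{d-1}.$$
For the lower bound, let $\Pi=(1-S)/2$, where $S$ is the swap. Use $X=\Pi+\varepsilon(1-\Pi)$ in (3.2), and let $\varepsilon\to0$. The term $\operatorname{tr}[\alpha_d\log X]$ vanishes.

For $\sigma=\sigma_1\otimes\sigma_2$, put $c=\operatorname{tr}[\sqrt{\sigma_1}\sqrt{\sigma_2}]\in[0,1]$. By Cauchy–Schwarz, $\operatorname{tr}[\sigma_1\sigma_2]\ge c^2/d$. Hence
$$\operatorname{tr}[\Pi\sqrt\sigma\,\Pi\sqrt\sigma]=\tfrac14\big(1-2\operatorname{tr}[\sigma_1\sigma_2]+c^2\big)\le\tfrac14\Big(1+c^2\Big(1-\frac2d\Big)\Big)\le\frac{d-1}{2d}.$$
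Every extension therefore has $\Delta\ge\log\frac{2d}{d-1}$. ∎

*Proof of (c).* For even $d$, it is shown in [11] that $E_{\rm sq}(\alpha_d)\le\log\frac{d+2}{d}$. This bound tends to zero, whereas the value in (b) exceeds $\frac12\log2$.

For $d=4$, strict inequality follows from $(3/2)^2<8/3$. For $d\ge6$, it follows from $(4/3)^2<2$. ∎

*Proof of (d).* Consider the totally antisymmetric pure state of four four-dimensional systems $A,B_1,B_2,B_3$. Each marginal on $AB_j$ is $\alpha_4$. By (b),
$$\sum_{j=1}^3E_I(A:B_j)=\tfrac32\log\tfrac83>\log4=\tfrac12I(A:B_1B_2B_3)\ge E_I(A:B_1B_2B_3).$$
If the monogamy inequality always held, two applications of it would contradict this. ∎

*Proof of (e).* Let $I_t$ be the mutual information between the two parties in the first $t$ pairs, with $I_0=0$. Theorem 2 gives $I_t-I_{t-1}\ge E(\omega^{(t)})$. Summing over $t$ proves the bound by $I(\omega)$.

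For a pure state, $I$ is twice the entropy of entanglement. Apply the first bound to each member of an optimal pure-state decomposition of $\omega$, and use the convexity of $E$. This proves the bound by $2E_F(\omega)$. ∎
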